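# Flat-histogram search for global minimization: complexity without mixing assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze a local random search of Wang–Landau type that stores one point and a histogram of function values, and that can be wrapped around the spectral gradient method. For every Borel function on a convex body, we bound the expected cost of reaching a prescribed level in terms of a capacity. This capacity can be estimated from a single route to the target, with no assumption on mixing, on the number of local minima or on their depth. Suppose that a chain of convex bodies, each filling a fraction $1/\Lambda$ of a sublevel set, leads from a fraction $1/\Lambda$ of the domain to the target. Then the cost is $\Lambda$ times a polynomial in the dimension and in the parameters of the chain and of the histogram. For a Lipschitz function with known constant and a minimizer in a known ball, the cost of accuracy $\varepsilon$ is $\Lambda\cdot\mathrm{poly}(n,\log(1/\varepsilon))$, where $\Lambda$ compares each sublevel set with the ball that the Lipschitz bound places inside it. For small $\varepsilon$, every method needs order $\Lambda$ evaluations in the worst case.

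**Keywords** Global optimization · Random search · Wang–Landau algorithm · Hybrid methods · Oracle complexity

**Mathematics Subject Classifications (2020)** 90C26 · 90C56 · 90C60 · 65C05

## 1 Introduction

We study the global minimization problem

$$\min_{x\in\Omega} f(x), \tag{1}$$

where $\Omega\subset\mathbb R^n$, $n\ge2$, is a convex body and $f:\Omega\to\mathbb R$ is a Borel function. The unconstrained problem is treated by choosing $\Omega$ as a large ball.

La Cruz and Noguera [12] combine the Barzilai–Borwein method [4,18] with a genetic search in a box around each iterate. They prove that the gradients tend to zero when a level set is compact, and they observe that the global minimum is found frequently. Their proof does not use the box search, so the question behind their experiments remains: when does a local random search find the global minimum, and at what cost? They also ask for a derivative-free method.

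The available answers are of three kinds. In the first, $f$ is assumed to be close, at every point, to a convex or nearly convex function. Belloni et al. [5] and Risteski and Li [19] treat additive errors, while Luo et al. [14] and Bao et al. [3] treat functions lying between two quadratics. A second deep well is excluded by these hypotheses.

In the second, $f$ is only Lipschitz. Partition methods are analyzed through packing numbers of near-optimal sets [2,17], with bounds that grow exponentially in $n$ even for $f(x)=\|x-x_*\|$. Pure adaptive search [24] needs a number of iterations linear in $n$, but each iteration requires a uniform sample from a sublevel set.

In the third, one studies a Markov chain. The cooling rate of simulated annealing is governed by the deepest non-global well [9]. The guarantees for tempering in [8,23] require good mixing in every mode. The hitting-time bound of Zhang et al. [25] uses an isoperimetric constant that becomes small as soon as there is one trap outside the target.

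Flat-histogram methods [6,22] weight each band of function values by the inverse of its volume, and they are used as global optimization heuristics [10,11]. The volumes are unknown and must be learned during the run. The convergence theory in [7] is asymptotic and relies on uniform ergodicity, which gives no useful estimate on a landscape with deep traps.

Our purpose is to show that such a method needs neither mixing nor accurate volumes. It pays only for the best route to the target. We prove the following results.

* For every $f$ and every symmetric mutation, the expected cost of reaching the target level is at most a polynomial in the size parameters of the histogram, divided by a capacity (Theorem 2.1).
* Suppose that a chain of convex bodies, each filling a fraction $1/\Lambda$ of a sublevel set, leads from a fraction $1/\Lambda$ of $\Omega$ to the target. Then the cost is linear in $\Lambda$ and polynomial in $n$, the histogram parameters, and the length and aspect ratio of the chain (Theorem 3.1).
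* For functions with a known Lipschitz or gradient-Lipschitz constant and a minimizer in a known ball, the cost is a volume ratio $\Lambda$ times $\mathrm{poly}(n,\log(1/\varepsilon))$ (Theorem 3.2). For Lipschitz functions and small $\varepsilon$, no method improves the factor $\Lambda$ in the worst case (Theorem 3.3).
* On each fixed $f$, with fine enough bands, the method matches up to a polynomial every annealing or population method that uses the same mutation and stays near equilibrium (Theorem 3.4).

The algorithm is a variant of that of Wang and Landau [22]. The capacity identity and the use of random paths come from the theory of electrical networks [15] and multicommodity flows [20]. Earlier analyses of optimization without global mixing include the population method on trees of Aldous and Vazirani [1] and the locally stationary distributions of Liu et al. [13]. The additional observation made here is that the weights only need a lower bound. Weights that start too large and are reduced only after many visits keep this bound with high probability, however slowly the walk mixes. To our knowledge, the resulting complexity bounds are new.

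Section 2 presents the method and its analysis. Section 3 derives the complexity bounds, and Sect. 4 discusses their limits. The constants in $O(\cdot)$ are absolute.

## 2 Flat-histogram search method

We call the method *Flat-Histogram Search* (FHS). Section 2.1 introduces its ingredients, Sect. 2.2 states the algorithm, and Sect. 2.3 analyzes it.

### 2.1 Bands and mutations

Let $\nu$ be the uniform probability measure on $\Omega$. Fix levels $+\infty=t_0>t_1>\dots>t_K$ and put

$$F_k=\{x\in\Omega: f(x)\le t_k\},\qquad B_k=F_{k-1}\setminus F_k,\qquad G=F_K .$$

The sets $B_1,\dots,B_K$ are the *bands*, and $G$ is the *target*.

A *mutation* is a Markov kernel $Q$ on $\Omega$ such that the measure $\nu(dx)Q(x,dy)$ is symmetric. Our main example is a multiscale version of the box search in [12]. Suppose that $\Omega$ lies in a box of half-side $R$; all boxes are cubes parallel to the axes. The *box mutation with $S$ scales* chooses $r$ uniformly from

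$$\{R/2,\ R/4,\ \dots,\ R/2^S\} \tag{2}$$

and draws $y$ uniformly from the box of half-side $r$ centered at $x$. If $y\notin\Omega$, it returns $x$.

### 2.2 The FHS algorithm

Fix an integer $J\ge1$. Each band $B_k$ has a weight $w_k$ and a counter $N_k$. We write $w(x)=w_k$ for $x\in B_k$, and $w(x)=2^J$ for $x\in G$.

**Algorithm 1 (One cycle with budget $b$)**

*Start:* Set $w_k=2^J$ and $N_k=0$ for $k=1,\dots,K$. While all the weights are at least 1, perform the following *excursion*.

1. Draw $x$ from $\nu$.
2. If $x\in G$, return $x$.
3. Find the band $B_k$ that contains $x$ and increase $N_k$ by one. This is a *visit* to $B_k$.
4. If $N_k=b$, set $N_k=0$, halve $w_k$ and end the excursion. This is an *interruption*.
5. Toss a fair coin. On heads, end the excursion with probability $1/w_k$. On tails, draw $y$ from $Q(x,\cdot)$ and set $x=y$ with probability $\min\{1,w(y)/w(x)\}$.
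6. Go to Step 2.

**Algorithm 2 (Flat-Histogram Search)**

Run Algorithm 1 with $b=1,2,4,\dots$ until it returns a point.

*Remark 1*

(i) Put $H=K(J+1)$. Each counter can fill at most $J+1$ times. Hence a cycle has at most $H$ interruptions and $bH$ visits. Each visit is followed by at most one evaluation of $f$, so a cycle uses at most $bH+1\le2bH$ evaluations.

(ii) With the box mutation, the method is derivative-free and stores $O(n+K)$ numbers.

(iii) Let $\Psi(x)$ be the point produced from $x$ by a fixed number of iterations of the global Barzilai–Borwein method [18]. Applying FHS to $f\circ\Psi$, as in basin hopping [21], gives a hybrid spectral gradient method. Although $f\circ\Psi$ may be discontinuous, the analysis applies to it, with one local run per evaluation.

### 2.3 Convergence analysis

For a weight function $w$ and a bounded Borel function $g$, define

$$\mathcal D_w(g)=\int g^2\,d\nu+\frac12\iint\bigl(g(x)-g(y)\bigr)^2\min\{w(x),w(y)\}\,\nu(dx)Q(x,dy).$$

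The *ideal weight* is

$$w^*=w_k^*:=\min\{2^J,1/\nu(B_k)\}\ \text{ on }B_k,\qquad w^*=2^J\ \text{ on }G .$$

It is unknown to the algorithm. The *capacity* of the target is

$$\gamma=\inf\{\mathcal D_{w^*}(g): g=1\text{ on }G\}. \tag{3}$$

Taking $g\equiv1$ shows that $\gamma\le1$.

A *free excursion* is an excursion in which the weights are frozen and Steps 2 and 4 are ignored. Our first proposition describes it.

**Proposition 2.1** *Let $1\le w\le2^J$. The expected number of visits of a free excursion to $B_k$ is at most $2w_k\nu(B_k)$. If also $w\ge w^*/2$, the free excursion reaches $G$ with probability at least $\gamma/2$.*

*Proof* Let $P$ be the sub-Markov kernel of Step 5 and let $\mu=w\nu$. Off the diagonal,

$$\mu(dx)P(x,dy)=\tfrac12\min\{w(x),w(y)\}\,\nu(dx)Q(x,dy).$$

Thus $\mu(dx)P(x,dy)$ is symmetric. Since $P1=1-1/(2w)$, we obtain

$$\mu-\mu P=\nu/2. \tag{4}$$

Consequently $\sum_{s=0}^{T-1}\nu P^s=2(\mu-\mu P^T)\le2\mu$ for every $T$. This proves the first claim.

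Let $g(x)$ be the probability that the chain started at $x$ reaches $G$. Then $g=1$ on $G$ and $g=Pg$ outside $G$. By (4),

$$\int g\,(g-Pg)\,d\mu=\int(g-Pg)\,d\mu=\frac12\int g\,d\nu .$$

By symmetry, the left-hand side also equals

$$\frac12\iint\bigl(g(x)-g(y)\bigr)^2\mu(dx)P(x,dy)+\int g^2(1-P1)\,d\mu=\frac12\mathcal D_w(g).$$

The probability of reaching $G$ is therefore $\int g\,d\nu=\mathcal D_w(g)\ge\mathcal D_{w^*}(g)/2\ge\gamma/2$. □

The next proposition bounds $\gamma$ from below by means of a random route to the target. The route may be built with complete knowledge of $f$. Define the symmetric measure

$$c(dx,dy)=\min\{w^*(x),w^*(y)\}\,\nu(dx)Q(x,dy).$$

**Proposition 2.2** *Let $X_0,\dots,X_{T'}$ be a random sequence in $\Omega$, defined on an event $\mathcal E$ of probability $p>0$, with $T'\le T$ and $X_{T'}\in G$. Suppose that, as inequalities between measures,*

$$\mathbb P(\mathcal E,\ X_0\in\cdot\,)\le A\nu,\qquad \sum_{i=1}^{T}\mathbb P\bigl(\mathcal E,\ i\le T',\ (X_{i-1},X_i)\in\cdot\,\bigr)\le Ac .$$

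*Then $\gamma\ge p/(2A(T+1))$.*

*Proof* Let $g=1$ on $G$. On $\mathcal E$, telescoping and the Cauchy–Schwarz inequality give

$$1=g(X_{T'})^2\le(T+1)\Bigl(g(X_0)^2+\sum_{i=1}^{T'}\bigl(g(X_i)-g(X_{i-1})\bigr)^2\Bigr).$$

Integrating over $\mathcal E$ yields $p\le2A(T+1)\mathcal D_{w^*}(g)$. □

We now show that, up to a polynomial factor, FHS performs as if it knew the ideal weights.

**Theorem 2.1** *Let $f$ be any Borel function and $Q$ any mutation, and suppose that $\gamma>0$. A cycle with budget $b\ge528KH/\gamma$ returns a point of $G$ with probability at least $3/4$. The expected number of evaluations of Algorithm 2 is at most*

$$\frac{6400\,K^3(J+1)^2}{\gamma}. \tag{5}$$

*Proof* Put $E=\lceil32H/\gamma\rceil$, so that $b\ge16KE$. The weights are constant during an excursion. We may therefore generate each excursion as an initial segment of a free excursion, using fresh randomness and the weights in force at its start.

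*The weights do not become too small.* Call a visit to $B_k$ *light* if $w_k\le w_k^*$ at that moment. Since $w_k^*\nu(B_k)\le1$, Proposition 2.1 shows that an excursion makes at most $2K$ light visits in expectation, conditionally on the past. By Markov's inequality, with probability at least $7/8$ the first $E$ excursions make fewer than $b$ light visits in total. Call this event $\mathcal E_1$.

A weight is halved only after $b$ visits at its current value. On $\mathcal E_1$, therefore, $w_k$ is halved during these excursions only when $w_k>w_k^*$. Hence $w_k\ge w_k^*/2$ throughout. Also $w_k\ge1$ throughout, because a power of two that exceeds $w_k^*\ge1$ is at least 2. So the cycle does not stop with a failure during these excursions.

*Some excursion succeeds.* Let $1\le j\le E$. If excursion $j$ is started with $w\ge w^*/2$, let $I_j$ be the indicator that its free excursion reaches $G$. In all other cases put $I_j=1$. By Proposition 2.1, $I_j=1$ with conditional probability at least $\gamma/2$. Thus $\sum_jI_j$ stochastically dominates a binomial variable with mean $E\gamma/2\ge16H$. Chebyshev's inequality shows that the event $\mathcal E_2=\{\sum_jI_j>H\}$ has probability at least $7/8$.

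Suppose that $\mathcal E_1$ and $\mathcal E_2$ occur and that the first $E$ excursions return no point. Then all of them were started with $w\ge w^*/2$, and more than $H$ of their free excursions reach $G$. Each of the corresponding excursions must have been interrupted. This contradicts Remark 1(i), and the first claim follows.

Let $b_0$ be the least power of two with $b_0\ge528KH/\gamma$. The cycles with smaller budgets cost at most $2Hb_0$ in total. The later cycles have expected total cost at most $\sum_{j\ge0}4^{-j}\,2^{j+1}Hb_0=4Hb_0$. Since $b_0<1056KH/\gamma$, we obtain (5). □

*Remark 2* The proof never asserts that $w$ approaches $w^*$. A band may keep an excessive weight forever, and an excursion may be caught in a trap of any depth. A trapped excursion fills a counter, and this can happen only $H$ times in a cycle. The proof uses no property of $\mathbb R^n$, so Theorem 2.1 also holds on finite search spaces.

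## 3 Complexity results

### 3.1 Corridors

A *corridor* consists of convex bodies $C_0,\dots,C_m$ with $m\ge1$, indices $k_1,\dots,k_m\in\{0,\dots,K\}$, and a volume-preserving bijection $\Phi$ of $\mathbb R^n$. We require $\Phi$ and $\Phi^{-1}$ to be $\lambda$-Lipschitz in the maximum norm. With $D_i=\operatorname{conv}(C_{i-1}\cup C_i)$, the following conditions must hold for $i=1,\dots,m$.

* **(C1)** $\Phi(D_i)\subset F_{k_i}$, and $\Phi(C_m)\subset G$.
* **(C2)** $\operatorname{vol}F_{k_i}\le\Lambda\min\{\operatorname{vol}C_{i-1},\operatorname{vol}C_i\}$, and $\operatorname{vol}\Omega\le\Lambda\operatorname{vol}C_0$.
* **(C3)** Each body $C_j$ contains a box of half-side $a_j\ge\sigma$, and $D_i$ has diameter at most $\chi\min\{a_{i-1},a_i\}$ in the maximum norm.

We call $\Lambda$ the *bottleneck*, $\chi$ the *aspect ratio* and $\sigma$ the *resolution*. The indices $k_i$ need not be monotone, so a corridor may cross barriers. The map $\Phi$ is often the identity; a nonlinear shear describes a curved valley. Outside the corridor, $f$ enters only through the volumes of its sublevel sets.

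We use a consequence of McCann's displacement convexity theorem [16]. If two compactly supported probability densities on $\mathbb R^n$ are bounded by $M$, there is a coupling $(Z,Z')$ of them such that $(1-s)Z+sZ'$ has a density bounded by $M$ for every $s\in[0,1]$.

**Theorem 3.1** *Suppose that a corridor exists. Use the box mutation with $2^S\ge n\lambda R/\sigma$, and take $J=nS$. Then*

$$1/\gamma=O(\Lambda\,S\,m^2n^4\lambda^4\chi^2),$$

*and FHS reaches $G$ after an expected number of evaluations*

$$O(\Lambda\,K^3S^3m^2n^6\lambda^4\chi^2). \tag{6}$$

*Proof* We build a route for Proposition 2.2. Let $z_j$ be the center of the box in (C3), and put $C_j'=z_j+(1-1/n)(C_j-z_j)$. By convexity and the inequality $(1-1/n)^n\ge1/4$,

$$C_j'+[-a_j/n,a_j/n]^n\subset C_j,\qquad \operatorname{vol}C_j'\ge\tfrac14\operatorname{vol}C_j .$$

Choose $Z_0,\dots,Z_m$, with $Z_j$ uniform on $C_j'$, so that consecutive points have McCann's coupling. This is done by drawing each point from its conditional law given the previous one.

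Fix $i$, and write $F=F_{k_i}$, $a=\min\{a_{i-1},a_i\}$ and

$$Y(s)=\Phi\bigl((1-s)Z_{i-1}+sZ_i\bigr),\qquad 0\le s\le1 .$$

We need three facts.

First, since $\Phi$ preserves volume, (C2) shows that the law of $Y(s)$ is at most $4\Lambda\nu/\nu(F)$.

Second, the box of half-side $a/n$ around $(1-s)Z_{i-1}+sZ_i$ lies in $D_i$. Hence the box of half-side $a/(n\lambda)$ around $Y(s)$ lies in $F$.

Third, $\nu(F)\ge(\sigma/R)^n\ge2^{-J}$. Every band contained in $F$ has measure at most $\nu(F)$, so

$$w^*\ge1/\nu(F)\quad\text{on }F. \tag{7}$$

Comparing volumes gives $a\le R$. Therefore the list (2) contains a scale $r$ with $a/(2n\lambda)\le r\le a/(n\lambda)$. Put $q=\lceil2n^2\lambda^2\chi\rceil$ and $Y_j=Y(j/q)$. Then

$$\|Y_j-Y_{j-1}\|_\infty\le\lambda\chi a/q\le r/n .$$

Given $Z_0,\dots,Z_m$, draw $U_j$ uniformly from the box of half-side $(1-1/n)r$ centered at $Y_{j-1}$. This box is contained in the boxes of half-side $r$ around $Y_{j-1}$ and around $Y_j$. Both of these lie in $F$, and it fills at least a quarter of each. Thus the conditional law of $U_j$ given $Y_{j-1}$ is at most $4S\,Q(Y_{j-1},\cdot)$, and the same holds with $Y_j$ in place of $Y_{j-1}$. By the first fact, (7) and the symmetry of $c$, each of the pairs $(Y_{j-1},U_j)$ and $(U_j,Y_j)$ has law at most $16\Lambda S\,c$.

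Now join the sequences $Y_0,U_1,Y_1,\dots,U_q,Y_q$ for $i=1,\dots,m$. The resulting route has $T=2mq$ steps and ends in $G$. Its first point has law at most $4\Lambda\nu$, by (C2). Proposition 2.2, with $p=1$ and $A=16\Lambda ST$, gives $1/\gamma\le64\Lambda ST^2$. Theorem 2.1 then gives (6). □

As a first application, every convex function lying above $f$ provides a complexity bound. The algorithm does not need to know that function.

**Corollary 3.1** *Let $\Omega=[-R,R]^n$. Suppose that $f\le h$ on $\Omega$, where $h$ is convex and $L$-Lipschitz in the maximum norm. Let $\tau\ge\min h$ and $0<\varepsilon\le LR$, and assume that*

$$\operatorname{vol}\{f\le t\}\le\Lambda\operatorname{vol}\{h\le t\}\qquad\text{for all }t\ge\tau+\varepsilon .$$

*With parameters that depend only on $n,R,L,\tau,\varepsilon$, FHS finds a point with $f\le\tau+\varepsilon$ after an expected number of evaluations*

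$$O\bigl(\Lambda\,n^{11}(LR/\varepsilon)^2\ln^8(2nLR/\varepsilon)\bigr).$$

*Proof* Use the levels

$$t_k=\tau+\varepsilon(1+1/n)^{K-k},\qquad k=1,\dots,K, \tag{8}$$

with the least $K$ such that $t_1\ge\tau+2LR$. Put $C_k=\{h\le t_k\}$ for $k=1,\dots,K$. Then $C_1=\Omega$ and $C_k\subset F_k$.

Contracting $C_{k-1}$ toward a minimizer of $h$ by the factor $(1+1/n)^{-1}$ maps it into $C_k$. Hence $\operatorname{vol}F_{k-1}\le e\Lambda\operatorname{vol}C_k$. Contracting $\Omega$ toward that minimizer by the factor $\varepsilon/(2LR)$ shows that each $C_k$ contains a box of half-side $\varepsilon/(2L)$.

These bodies form a corridor with $\Phi$ the identity, bottleneck $e\Lambda$ and aspect ratio $4LR/\varepsilon$. We may take $S=O(\ln(2nLR/\varepsilon))$, and $m<K=O(nS)$. Now apply (6). □

*Remark 3*

(i) If $h-\Delta\le f\le h$, the same contraction shows that $\Lambda=(1+\Delta/\varepsilon)^n$ is admissible. This is bounded when $\Delta=O(\varepsilon/n)$, the noise level of [5].

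(ii) Let $u$ be any Borel function with $\operatorname{vol}\{u\le t\}\le M\operatorname{vol}\{h\le t\}$ for $t\ge\tau+\varepsilon$. Replacing $f$ by $\min\{f,u\}$ increases $\Lambda$ by at most $M$. In this way one can add arbitrarily many wells of arbitrary shape and depth, provided that their total volume is controlled.

(iii) Suppose that the local solver $\Psi$ maps $\Omega$ into itself, moves each point by at most $\delta$ in the maximum norm, and ends where $f$ agrees with a convex $L$-Lipschitz function $h_0$. Then $|f\circ\Psi-h_0|\le L\delta$. Part (i) applies to the hybrid method with $h=h_0+L\delta$ and $\Delta=2L\delta$, whatever the height of the barriers of $f$.

### 3.2 Lipschitz and smooth functions

We turn to the unconstrained problem. Write $\mathbb B(x,r)$ for the closed Euclidean ball. Let $f:\mathbb R^n\to\mathbb R$ be a Borel function with a global minimizer $x_*\in\mathbb B(0,R_0)$, and put $f_*=f(x_*)$. Assume that

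$$f(x)\le f_*+L\|x-x_*\|^\alpha\qquad\text{for all }x, \tag{9}$$

where $1\le\alpha\le2$. This holds with $\alpha=1$ if $f$ is $L$-Lipschitz, and with $\alpha=2$ if $\nabla f$ is $2L$-Lipschitz.

Take $\Omega=\mathbb B(0,(n+1)R_0)$ and $0<\varepsilon\le LR_0^\alpha$. Define

$$\Lambda_\varepsilon(f)=\sup_{r\ge(\varepsilon/L)^{1/\alpha}}\frac{\operatorname{vol}\{x\in\Omega:f(x)\le f_*+Lr^\alpha\}}{\operatorname{vol}\mathbb B(0,r)},\qquad \ell=\ln\frac{2nLR_0^\alpha}{\varepsilon}.$$

The number $\Lambda_\varepsilon(f)$ is finite and at least 1. It compares each sublevel set with the ball supplied by (9).

**Theorem 3.2** *Assume (9), and let $n,L,R_0,\alpha,\varepsilon$ be known.*

(a) *Given $\tau\ge f_*$, FHS finds a point with $f\le\tau+\varepsilon$ after $O(\Lambda_\varepsilon(f)\,n^{12}\ell^8)$ evaluations in expectation.*

(b) *With no information on $f_*$, a sequence of FHS cycles evaluates a point with $f\le f_*+4\varepsilon$ after $O(\Lambda_\varepsilon(f)\,n^{12}\ell^{10})$ evaluations in expectation.*

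*Neither procedure needs to know $\Lambda_\varepsilon(f)$.*

*Proof* (a) Use the levels (8), with the least $K$ such that $t_1\ge\tau+L(nR_0)^\alpha$. Then $K=O(n\ell)$. For $k=1,\dots,K$ put

$$\varrho_k=\bigl((t_k-f_*)/L\bigr)^{1/\alpha},\qquad C_k=\mathbb B\bigl(x_*,\min\{\varrho_k,nR_0\}\bigr).$$

By (9), $C_k\subset F_k$. Also $C_1=\mathbb B(x_*,nR_0)$, so $\operatorname{vol}\Omega\le e\operatorname{vol}C_1$. Since $\tau\ge f_*$ and $\alpha\ge1$, we have $\varrho_{k-1}\le(1+1/n)\varrho_k$.

If $\varrho_k<nR_0$, then

$$\operatorname{vol}F_{k-1}\le\Lambda_\varepsilon(f)\operatorname{vol}\mathbb B(0,\varrho_{k-1})\le e\Lambda_\varepsilon(f)\operatorname{vol}C_k .$$

Otherwise $\operatorname{vol}F_{k-1}\le\operatorname{vol}\Omega\le e\operatorname{vol}C_k$.

Thus $C_1,\dots,C_K$ form a corridor with $\Phi$ the identity, bottleneck $e\Lambda_\varepsilon(f)$, aspect ratio $3\sqrt n$ and resolution $(\varepsilon/L)^{1/\alpha}/\sqrt n$. We may take $S=O(\ell)$, and (6) proves the claim. The lower bound on $\gamma$ is uniform in $\tau\ge f_*$.

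(b) Let $\bar f$ be the best value seen so far, initially $f(0)$. By (9), the gap $\Delta=\bar f-f_*$ is at most $LR_0^\alpha$. A *round* runs one cycle, with a common budget $b$, for each of the values

$$\tau=\bar f-2^j\varepsilon,\qquad 1\le j\le\log_2(LR_0^\alpha/\varepsilon),$$

and then updates $\bar f$.

If $\Delta>4\varepsilon$, one of these indices satisfies $\Delta/2<2^j\varepsilon\le\Delta$. For that index $\tau\ge f_*$, and a successful cycle reduces the gap to at most $\Delta/2+\varepsilon\le3\Delta/4$. Once $b$ reaches the threshold of Theorem 2.1, this happens with probability at least $3/4$ in each round. The expected number of rounds needed to reach $\Delta\le4\varepsilon$ is then $O(\ell)$. By Markov's inequality, a group of $O(\ell)$ rounds suffices with probability at least $3/4$.

Double $b$ after each group, and sum the costs as in Theorem 2.1. A group has $O(\ell^2)$ cycles, which gives the stated bound. □

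The linear dependence on $\Lambda_\varepsilon(f)$ is optimal. We allow a *local oracle*, whose answer at $x$ may be any information determined by $f$ on arbitrarily small neighborhoods of $x$. This includes all the derivatives that exist.

**Theorem 3.3** *Let $\Lambda\ge2$ and $0<\varepsilon<LR_0^\alpha(\Lambda-1)^{-\alpha/n}$. Suppose that a randomized method makes at most $N$ calls to a local oracle. Suppose also that it returns a point with $f\le f_*+\varepsilon$, with probability at least $1/2$, for every $f$ that satisfies (9) with $\|x_*\|\le R_0$ and $\Lambda_\varepsilon(f)\le\Lambda$. Then*

$$N+1\ge(\Lambda-1)/2 .$$

*This remains true if $f_*$ is known and, for $\alpha=1$, if $f$ is required to be $L$-Lipschitz.*

*Proof* Rescale so that $L=R_0=1$, and put $\rho=(\Lambda-1)^{1/n}\ge1$. For $y$ uniform in $\mathbb B(0,1)$, define

$$d(x)=\frac{\max\{1,\|x\|\}}{\rho},\qquad f_y(x)=\min\{\|x-y\|,d(x)\}^\alpha .$$

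This function has minimum 0 at $y$ and satisfies (9). It is 1-Lipschitz if $\alpha=1$. Moreover $\{f_y\le r^\alpha\}\subset\mathbb B(y,r)\cup\mathbb B(0,\rho r)$, so $\Lambda_\varepsilon(f_y)\le1+\rho^n=\Lambda$.

Call $x$ a *hit* if $\|x-y\|\le d(x)$. We claim that a fixed $x$ is a hit with probability at most $\rho^{-n}$. If $\|x\|\le1$, this follows by comparing volumes. If $\|x\|>1$, put $x'=x/\|x\|^2$. Then

$$\frac{\|x-y\|^2}{\|x\|^2}=\|x'-y\|^2+(1-\|x'\|^2)(1-\|y\|^2)\ge\|x'-y\|^2 .$$

So a hit requires $\|x'-y\|\le1/\rho$, and the claim follows again.

If $x$ is not a hit, then $f_y=d^\alpha$ near $x$, and $f_y(x)\ge\rho^{-\alpha}>\varepsilon$. Fix the random choices of the method and run it on $d^\alpha$. Its queries and its output are at most $N+1$ points that do not depend on $y$. Unless one of them is a hit, the run on $f_y$ is identical and fails. The average probability of success is therefore at most $(N+1)/(\Lambda-1)$. □

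### 3.3 Comparison with annealing and population methods

Finally, we compare FHS with other methods on a fixed function. Let $\pi_1,\dots,\pi_T$ be fixed positive probability densities with respect to $\nu$. Assume that each is a nonincreasing function of $f$ and varies by a factor of at most $e$ on each band. For example, any sequence of Gibbs densities proportional to $e^{-\beta_if}$, with $0\le\beta_i\le\beta$, qualifies if $f$ varies by at most $1/\beta$ on each band.

A *competitor* builds a population, initially empty, in $T$ steps. At step $i$ it does one of two things:

* it adds a fresh point drawn from $\nu$; or
* it selects a member $x_i$, draws $y_i$ from $Q(x_i,\cdot)$, and adds $y_i$ with probability at most $\min\{1,\pi_i(y_i)/\pi_i(x_i)\}$.

Its decisions may depend on the history and on complete knowledge of $f$. Simulated annealing with a prescribed schedule is one example. Another is an annealing run that is told which well to stay in.

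Since $\nu Q=\nu$, the sub-probability law of $x_i$ has a density $p_i$ with respect to $\nu$. We call a run *$M$-warm*, where $M\ge1$, if $p_i(x_i)\le M\pi_i(x_i)$ at each of its selections.

**Theorem 3.4** *Assume that $\nu(G)\ge2^{-J}$. Suppose that, with probability $p>0$, the run of a competitor is $M$-warm and adds a point of $G$. Then FHS, with the same mutation, reaches $G$ after $O(K^3J^2MT^2/p)$ evaluations in expectation.*

*Proof* Let $x\in B_k$. Integrating $\pi_i$ over $B_k$ gives $\pi_i(x)\nu(B_k)\le e$. Since $\pi_i$ is nonincreasing in $f$, integrating over $G$ gives $\pi_i(x)\le1/\nu(G)\le2^J$. Hence $\pi_i\le ew^*$ outside $G$. As $w^*$ takes its largest value on $G$,

$$\min\{\pi_i(x),\pi_i(y)\}\le e\min\{w^*(x),w^*(y)\}\qquad\text{for }x\notin G,\ y\in\Omega . \tag{10}$$

On the event in the statement, trace the ancestry of the first point added in $G$ back to a fresh sample. This gives a route with at most $T-1$ steps. Its first point has law at most $T\nu$ on that event.

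Each move of the route is an accepted pair $(x_i,y_i)$ with $x_i\notin G$ and $p_i(x_i)\le M\pi_i(x_i)$. Different moves correspond to different steps $i$. The law of such a pair is at most

$$M\min\{\pi_i(x),\pi_i(y)\}\,\nu(dx)Q(x,dy),$$

which is at most $eMc$ by (10). Proposition 2.2, with $A=eMT$, gives $1/\gamma\le2eMT^2/p$. Now apply Theorem 2.1. □

## 4 Final remarks

A local random search with a small memory can reach the global minimum on landscapes where it does not mix. It suffices that one well-shaped route to the minimum occupies a non-negligible part of the sublevel sets that it crosses. For Lipschitz functions, in the range of Theorem 3.3, the corresponding volume ratio determines the worst-case cost up to a polynomial factor. On that class, gradients, populations and crossover cannot gain more than this factor.

The results have several limits. They concern FHS, in its derivative-free or hybrid form, and not the original algorithm of [12]. The degrees of the polynomials have not been optimized, and we report no numerical experiments. The lower bound is a worst-case statement, and stronger hypotheses permit faster methods. For instance, [3] tolerates relative perturbations of a quadratic of order $n^{-1/2}$, whereas our bound is polynomial only for perturbations of order $(\log n)/n$. Theorem 3.4 does not cover crossover, and it gives little for methods that run far from equilibrium.

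Two questions remain open. The first is whether the polynomial dependence on the aspect ratio in (6) can be made logarithmic by adapting the shape of the mutation. The second is whether the prescribed levels can be replaced by comparisons of function values while keeping the cost linear in $1/\gamma$.
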